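# A Short Convergence Proof for the Relative Reward Strength Learning Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Simha and Kurose that their relative reward strength automaton converges in probability to the best action. The proof combines an induction along a single sample path with one martingale estimate. The stepsizes need only tend to zero and have a divergent sum. The original argument, by contrast, also uses square summability.

## 1. Introduction

A learning automaton chooses repeatedly among finitely many actions and uses the random rewards it receives to revise its action probabilities [9]. Simha and Kurose [12] introduced an automaton that remembers the latest reward of each action and moves probability toward the actions whose remembered rewards are above average. Their main theorem says that, under this update algorithm $G1$, the probability of the best action tends to its largest permitted value.

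The argument in [12] is modeled on those of Robbins and Monro [11] and Wolfowitz [13], and we know of no other proof. Later work on stochastic approximation treats state-dependent noise [4,8], projection onto a constraint set [4] and power-law stepsizes that are not square summable [5]. However, $G1$ does not enforce its constraints by projection, and the difference matters, as an example below shows. Martin and Tilak [7] repaired the convergence proof of the related pursuit automaton. Their argument rests on the convergence of the reward estimates, whereas the rewards stored by $G1$ keep fluctuating.

In this paper we show directly that the probability of the best action stays above a rising straight line. All reasoning about the constraints takes place on one sample path, and the only theorem we quote is Doob's inequality.

Section 2 fixes the model. Section 3 describes the algorithm and states the theorem, section 4 compares the two proofs, and section 5 concludes. The proof itself is in the Appendix.

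## 2. The S-Model Automaton

We use the model of [12], which has the following ingredients.

- There are $K\ge2$ actions. Each use of action $i$ returns an independent reward from a distribution $F_i$ on $[0,1]$ with mean $\mu_i$.
- $P_i^{(n)}$ is the probability of choosing action $i$ at step $n$, given the past.
- $s_i^{(n)}$ is the stored reward of action $i$. The reward received at step $n$ overwrites the entry of the chosen action, and the other entries are kept. The initial entries are arbitrary numbers in $[0,1]$.
- The constants $q_{min}$ and $q_{max}=1-(K-1)q_{min}$ satisfy $0<q_{min}<q_{max}$. The initial probabilities are arbitrary, subject to $P_i^{(1)}\ge q_{min}$.

## 3. The Relative Reward Strength Algorithm

### 3.1 Update Rule

Given stepsizes $a_n>0$, algorithm $G1$ sets $P_i^{(n+1)}=P_i^{(n)}+a_n\Delta P_i^{(n)}$, where

$$
\Delta P_i^{(n)}=\begin{cases}s_i^{(n)}-\dfrac1{|A^{(n)}|}\displaystyle\sum_{j\in A^{(n)}}s_j^{(n)}, & i\in A^{(n)},\\[2mm] 0,& i\notin A^{(n)}.\end{cases}\tag{1}
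$$

The set $A^{(n)}$ starts with the actions of largest stored reward. The others are examined once each, in descending order of stored reward. Action $j$ is admitted if the update (1), computed for the current set together with $j$, would leave its probability above $q_{min}$.

Later admissions cannot raise the average in (1), so no probability falls below $q_{min}$. Also, the increments sum to zero and $|\Delta P_i^{(n)}|\le1$. Apart from this we need only two immediate consequences of the rule:

- **(A1)** An action of largest stored reward belongs to $A^{(n)}$.
- **(A2)** If $j\notin A^{(n)}$, then $P_j^{(n+1)}=P_j^{(n)}\le q_{min}+a_n$.

### 3.2 Convergence

**THEOREM 1** (Simha and Kurose [12]): Suppose that the positive numbers $a_n$ satisfy $a_n\to0$ and $\sum_n a_n=\infty$, and that $\mu_i>\mu_j$ for every $j\ne i$. Then, under algorithm $G1$, $P_i^{(n)}\to q_{max}$ in probability.

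**PROOF:** Given in the Appendix.

## 4. Comparison With The Original Proof

The proof in [12] establishes a drift lemma and a recurrence for a mean squared distance. It then separates three cases, settling one by appeal to [13] and another by a crossing argument. Our proof replaces the drift lemma, the recurrence and the three cases by an induction and a maximal inequality.

It also avoids two gaps. First, the series in inequality (11) of [12] are bounded by multiples of $\sum a_n^2$, which the hypotheses allow to be infinite. Second, Lemma 1 of [12] treats $A^{(n)}$ as fixed and replaces the stored rewards by their unconditional means, although both that set and the conditioning event depend on those rewards.

This dependence cannot be ignored. Let $K=3$ and $P_1=q_{min}$, and suppose the stored rewards cycle through

$$(0.9,1,0),\quad(0.9,1,1),\quad(0.9,0,1),\quad(0.9,1,1).$$

Action 1 averages $0.9$ and the others average $0.75$, yet action 1 is never admitted. Long-run averages alone therefore cannot yield the theorem: the best action needs some luck to leave the boundary. We show that a bounded number of lucky draws suffices.

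## 5. Conclusions

We have proved the convergence theorem for $G1$ under exactly its stated hypotheses. The stepsizes may decay arbitrarily slowly and irregularly, and the reward distributions need not be continuous. The same proof covers any rule that selects $A^{(n)}$ from the history up to step $n$, keeps the probabilities feasible, and satisfies (A1) and (A2).

## REFERENCES

[1] J.L. Doob, *Stochastic Processes*, Wiley, New York, 1953.

[2] I. Ekeland, "On the Variational Principle," *J. Math. Anal. Appl.*, Vol 47, pp. 324-353, 1974.

[3] J. Hájek and A. Rényi, "Generalization of an Inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, Vol 6, pp. 281-283, 1955.

[4] H.J. Kushner and G.G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York, 2003.

[5] C.K. Lauand and S. Meyn, "Revisiting Step-Size Assumptions in Stochastic Approximation," arXiv:2405.17834, 2024.

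[6] D.V. Lindley, "The Theory of Queues with a Single Server," *Proc. Cambridge Philos. Soc.*, Vol 48, pp. 277-289, 1952.

[7] R. Martin and O. Tilak, "On ε-Optimality of the Pursuit Learning Algorithm," *J. Appl. Probab.*, Vol 49, pp. 795-805, 2012.

[8] M. Métivier and P. Priouret, "Applications of a Kushner and Clark Lemma to General Classes of Stochastic Algorithms," *IEEE Trans. on Information Theory*, Vol 30, pp. 140-151, 1984.

[9] K.S. Narendra and M.A.L. Thathachar, "Learning Automata - A Survey," *IEEE Trans. on Systems, Man & Cybernetics*, Vol SMC-4, pp. 323-334, 1974.

[10] R. Pemantle, "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.*, Vol 18, pp. 698-712, 1990.

[11] H. Robbins and S. Monro, "A Stochastic Approximation Method," *Ann. Math. Stat.*, Vol 22, pp. 400-407, 1951.

[12] R. Simha and J.F. Kurose, "Relative Reward Strength Algorithms for Learning Automata with Applications to Routing in Computer Networks," COINS Technical Report 88-05, University of Massachusetts, 1988. (Our comments refer to this report. We have not consulted the 1989 journal version.)

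[13] J. Wolfowitz, "On the Stochastic Approximation Method of Robbins and Monro," *Ann. Math. Stat.*, Vol 23, pp. 457-461, 1952.

## 6. Appendix

Several devices below are borrowed. Escape by luck followed by drift is familiar from [10]. Summing from the last visit to zero comes from queueing theory [6], dividing by elapsed time from [3], and choosing a point by penalized maximization from [2]. Lemma 2 is an instance of the Poisson equation, or perturbed test function, method [4,8]. The one result we quote is Doob's inequality [1]: a square-integrable martingale satisfies $E[\max_{r\le n}M_r^2]\le4E[M_n^2]$.

We use the following notation.

1. The best action is action 1. Put $q=q_{min}$, $D=q_{max}-q$ and $x_i^{(k)}=P_i^{(k)}-q$. Thus $x_i^{(k)}\ge0$ and $\sum_i x_i^{(k)}=D$, and we must show that $x_1^{(n)}\to D$ in probability.

2. Put $6c=\min_{j\ne1}(\mu_1-\mu_j)$. The *errors* are $e_1^{(k)}=\mu_1-s_1^{(k)}$ and $e_j^{(k)}=s_j^{(k)}-\mu_j$ for $j\ne1$, so that
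$$s_j^{(k)}-s_1^{(k)}\le-6c+e_1^{(k)}+e_j^{(k)}.\tag{2}$$

3. Fix $0<\epsilon<1/2$ and put $\eta=\epsilon c/(5K)$. A threshold $0<\theta\le\eta$ will be chosen later.

4. Put $\tau_k=a_1+\dots+a_{k-1}$ and, given a starting step $m$, put $t_k=\tau_k-\tau_m$. The steps $m\le k<n$ form a *window* if
$$(1-2\epsilon)D\le ct_n\le(1-\epsilon)D,\qquad K\max_{m\le k<n}a_k\le\epsilon D,\qquad\sum_{k=m}^{n-1}a_k^2\le1.$$

5. A step $k$ of the window is *short* if $a_k\le\theta t_{k+1}$, and *long* otherwise. Let $w_k=a_k/t_{k+1}$ for short steps and $w_k=0$ for all other $k$. Write $\|w\|$ for the Euclidean norm, and put
$$W_i=\max_{m\le l\le r\le n}\ \sum_{k=l}^{r-1}w_ke_i^{(k)}\ \ge 0.$$

Both lemmas concern a fixed window.

**LEMMA 1:** Suppose that, on a given sample path, $W_i\le\eta$ for all $i$ and no error is positive at any long step. Then $x_1^{(n)}\ge(1-2\epsilon)D$.

**PROOF:** It suffices to prove by induction that
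$$x_1^{(r)}\ge(c+3\eta)t_r,\qquad m\le r\le n.\tag{3}$$
This is clear for $r=m$. Assume it at all steps $m\le k<r$. For $j\ne1$ put $z_j^{(k)}=x_j^{(k)}-x_1^{(k)}+ct_k$. We claim that, if $m\le k<r$ and $z_j^{(k+1)}>0$, then
$$z_j^{(k+1)}-z_j^{(k)}\le-2ca_k+t_{k+1}w_k\big(e_1^{(k)}+e_j^{(k)}\big).\tag{4}$$

If step $k$ is short, then (3) and $c+3\eta<1$ give
$$x_j^{(k+1)}>x_1^{(k+1)}-ct_{k+1}\ge3\eta t_{k+1}-(1+c+3\eta)a_k>a_k.$$
By (A2), both $1$ and $j$ lie in $A^{(k)}$. The left side of (4) therefore equals $a_k(s_j^{(k)}-s_1^{(k)}+c)$, and (2) applies.

If step $k$ is long, then $s_1^{(k)}$ exceeds every other stored reward by at least $6c$, so $1\in A^{(k)}$ by (A1). The set has a second member, since otherwise (A2) would give $z_j^{(k+1)}\le Ka_k-D+ct_n\le0$. Hence $\Delta P_1^{(k)}-\Delta P_j^{(k)}$ is at least $6c$ if $j\in A^{(k)}$, and at least $3c$ if not. This proves (4).

Now sum (4) from the last $l\in[m,r]$ with $z_j^{(l)}\le0$, or from $l=m$ if there is none. For every $i$,
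$$\sum_{k=l}^{r-1}t_{k+1}w_ke_i^{(k)}=\sum_{u=m}^{r-1}a_u\sum_{k=\max(l,u)}^{r-1}w_ke_i^{(k)}\le\eta t_r,$$
so in either case $z_j^{(r)}\le(x_j^{(m)}-2ct_r)^++2\eta t_r$, where $y^+=\max(y,0)$. These positive parts add up to at most $(D-2ct_r)^+$. Since $\sum_ix_i^{(r)}=D$,
$$K\big(x_1^{(r)}-ct_r\big)=D-ct_r-\sum_{j\ne1}z_j^{(r)}\ge\min(ct_r,\,D-ct_r)-2K\eta t_r.$$
Because $ct_r\le(1-\epsilon)D$, the minimum is at least $\epsilon ct_r=5K\eta t_r$, and (3) follows. $\square$

Let $\mathcal F_k$ be the history through step $k$. It determines $s^{(k)}$ and $P^{(k+1)}$.

**LEMMA 2:** We have $E[W_i]\le7\|w\|/q^2$ under any probability measure for which
$$E\big[e_i^{(k+1)}\mid\mathcal F_k\big]\le\big(1-P_i^{(k+1)}\big)e_i^{(k)},\qquad m\le k<n.\tag{5}$$

**PROOF:** For $k\ge m$ and $q\le p\le1$ put
$$h_k(p)=\sum_{u\ge0}(1-p)^uw_{k+u},\qquad g_k=\sum_{u\ge0}(u+1)(1-q)^uw_{k+u}.$$
Then $0\le h_k\le g_k$ and $|h_k'|\le g_{k+1}$, and the triangle inequality gives $\|g\|\le\|w\|/q^2$. Let $U_k=h_k(P_i^{(k)})e_i^{(k)}$, so that $|U_k|\le g_k$. By (5) and the identity $(1-p)h_{k+1}(p)=h_k(p)-w_k$,
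$$E[U_{k+1}\mid\mathcal F_k]\le\big(h_k(P_i^{(k+1)})-w_k\big)e_i^{(k)}\le U_k+a_kg_{k+1}-w_ke_i^{(k)}.$$
In terms of the martingale $M_r=\sum_{k=m}^{r-1}(U_{k+1}-E[U_{k+1}\mid\mathcal F_k])$, summation gives
$$\sum_{k=l}^{r-1}w_ke_i^{(k)}\le U_l-U_r+\sum_{k=l}^{r-1}a_kg_{k+1}+M_r-M_l.$$
The sum on the right is at most $\|g\|$ by Cauchy-Schwarz, so $W_i\le3\|g\|+2\max_r|M_r|$. Finally $E[M_n^2]\le\|g\|^2$, and Doob's inequality gives $E[\max_r|M_r|]\le2\|g\|$. $\square$

**PROOF (of Theorem 1):** *Choosing a window.* Fix $T$ with $(1-2\epsilon)D<cT<(1-\epsilon)D$. Given $n$, let $N$ be the first step with $\tau_N\ge\tau_n-T$. Let $m$ maximize $\sqrt{a_k}-\tau_k$ over $k\ge N$; the maximum exists because this expression tends to $-\infty$.

Comparing $m$ with $N$ gives $0\le\tau_m-\tau_N\le\sqrt{a_m}$. Hence $m\to\infty$ and $t_n\to T$ as $n\to\infty$, and $[m,n)$ is a window for all large $n$. Comparing $m$ with $k>m$ gives $\sqrt{a_k}\le\sqrt{a_m}+t_k$, whence
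$$\sum_{k=m}^{n-1}\Big(\frac{a_k}{t_{k+1}}\Big)^{3/2}\le1+\int_{a_m}^{t_n}\frac{\sqrt{a_m}+t}{t^{3/2}}\,dt\le C:=3+2\sqrt{D/c}.$$
Thus $\|w\|^2\le C\sqrt\theta$, and there are at most $B=C\theta^{-3/2}$ long steps. Independently of $n$ and $T$, fix $\theta$ so small that $7K\|w\|/q^2\le\epsilon\eta$, and then fix an integer $L$ with $BK(1-q)^L\le\epsilon$.

*Finding a lucky window.* We may suppose that at each step the environment draws independent rewards for all $K$ actions and reveals only the chosen one. We include all these draws in the history. Call a step *lucky* if the draw for action 1 is at least $\mu_1$ and the draw for each $j\ne1$ is at most $\mu_j$. Steps are lucky independently, with a common probability $\beta>0$.

For a window chosen as above, let $J$ consist of the steps $k-L+1,\dots,k$ for each long step $k$. Call the window lucky if every step in $J$ is lucky. This has probability at least $\beta^{BL}$.

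Choose $R$ with $(1-\beta^{BL})^R\le\epsilon$, and form the windows ending at $n$ for $R$ fixed values $T_1>\dots>T_R$ of $T$. A long step has $t_k<a_k/\theta$, so $\tau_n-\tau_k\to T_\nu$ uniformly over $k$ in the set $J_\nu$ of the $\nu$th window. For large $n$, therefore, each $J_\nu$ ends before the next begins. By independence, some window is lucky with probability at least $1-\epsilon$.

*Applying the lemmas.* Condition on the event that the $\nu$th window is the first lucky one, assuming it has positive probability. Its starting step $m$ is long, so $m\in J_\nu$. From the beginning of $J_\nu$ onward, the draws remain independent of the past, and the only change is that those in $J_\nu$ are conditioned to be lucky. Actions are still chosen according to $P^{(k)}$. A fresh reward thus has an error of mean at most zero, so (5) holds. By Lemma 2 and Markov's inequality, some $W_i$ exceeds $\eta$ with conditional probability at most $\epsilon$.

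An error can be positive at a long step $k$ only if its action was not chosen during the lucky steps $k-L+1,\dots,k$. The conditional probability that this happens for some action and some long step is at most $BK(1-q)^L\le\epsilon$.

Lemma 1 therefore applies with conditional probability at least $1-2\epsilon$. Averaging over $\nu$, we obtain
$$Pr\big[\,|P_1^{(n)}-q_{max}|>2\epsilon D\,\big]\le3\epsilon$$
for all large $n$. Since $\epsilon$ was arbitrary, the theorem follows. $\square$
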